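# On Overshooting the Value Bound for Categorial Grammars: Tight Results for All Hölder Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [1], families of categorial grammars were defined by bounding a Hölder norm of the vector that counts the types of each symbol. These families are learnable, but selecting a member that fits a given sample of structures is in general NP-hard. We ask by how much the bound has to be exceeded before this task becomes tractable.

For every fixed $k$, a sample that is consistent with a grammar having $k$ type assignments can be fitted in polynomial time by a grammar having at most $k^3$. Unless P = NP, this is optimal up to a constant factor, even over a single symbol.

For the $p$-norm and unrestricted alphabets, the optimal exponent is $\max(3,p+1)$. For the maximum norm no constant overshoot suffices, even if two types per symbol are known to be enough.

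*Keywords:* categorial grammar, grammar induction, consistency problem, Hölder norms, local consistency, hardness of approximation

## 1. Introduction

We study the following relaxation of the consistency problem. A finite sample of structures is promised to be generated by some categorial grammar of value at most $k$. For which $K$ can a consistent grammar of value at most $K$ be found in polynomial time?

The value of a grammar measures its lexical ambiguity. Building on the unification procedure of Buszkowski and Penn [2], Kanazawa [3] proved that grammars with at most $k$ types per symbol are learnable from positive data. Costa Florêncio [4] showed that the associated consistency problem is NP-hard. Costa Florêncio and Fernau [1] strengthened this to W[2]-hardness. They also introduced the sum-value and, more generally, the value with respect to any Hölder norm. They proved NP-completeness for the sum-value and left the complexity of the remaining norms open.

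These hardness results concern grammars that respect the bound. A learner may well be content with a larger lexicon, provided that its size does not grow with the data. It is not evident that this helps. Types can be arbitrarily long, so already for a fixed alphabet and a fixed $k$ there are infinitely many languages to choose from.

To our knowledge the question has not been considered before. We answer it for all norms, assuming P ≠ NP for the lower bounds.

- For the sum-value, the least tractable $K$ is $\Theta(k^3)$. The same holds for every norm over a fixed alphabet.
- For the $p$-norm with $1\le p<\infty$ and an unrestricted alphabet, it is $\Theta(k^{\max(3,p+1)})$.
- For the maximum norm and an unrestricted alphabet, no $K$ is tractable once $k\ge2$.

In [1], all Hölder norms behave alike with respect to learnability and hierarchy theorems. The present question tells them apart, and the behaviour changes at the Euclidean norm.

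Similar relaxations are classical for samples with both positive and negative examples. Pitt and Valiant [5] studied them for DNF formulas, and we reuse their way of encoding a graph colouring in a sample. Pitt and Warmuth [6] and Chalermsook, Laekhanukit and Nanongkai [7] proved strong inapproximability results for finite automata. Our samples contain no negative examples, so every conflict has to come from the shape of the types.

Our algorithm extends the local consistency method of constraint satisfaction; see [8], and [9] for promise problems. The main new step is a way of extracting a grammar from locally consistent partial parses.

## 2. Categorial Grammars and Hölder Norms—Definitions and Examples

*Types* are built from primitive types, among them the distinguished type $t$, with the operators $/$ and $\backslash$. The types $X=B/A$ and $X=A\backslash B$ have *result* $B$ and *argument* $\arg(X)=A$. Their *directions* are forward and backward, respectively.

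We write $X^{(j)}$ for the type obtained by taking the result $j$ times. The *arity* $\operatorname{ar}(X)$ is the largest $j$ for which this is defined. The *first $i$ arguments* of $X$ are those of $X^{(0)},\dots,X^{(i-1)}$, together with their directions.

A *grammar* $G$ assigns a finite set $G(a)$ of types to each symbol $a$ of a finite alphabet $\Sigma$. A pair $(a,T)$ with $T\in G(a)$ is an *entry*. A *structure* is a symbol or a term $\mathtt{fa}(s,s')$ or $\mathtt{ba}(s',s)$, where the *functor* $s$ and the *argument* $s'$ are structures. The symbol $a$ has every type in $G(a)$. If $s'$ has type $A$, then $\mathtt{fa}(s,s')$ has type $B$ whenever $s$ has type $B/A$, and $\mathtt{ba}(s',s)$ has type $B$ whenever $s$ has type $A\backslash B$.

A *sample* $D$ is a finite non-empty set of structures, which we view as a forest. A grammar is *consistent* with $D$ if all members of $D$ have type $t$. A *parse* of $D$ fixes one such derivation for each member, and hence one type for each node.

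**Def. 1** *The* spine *of a leaf $x$ is the maximal upward path $x=x_0,x_1,\dots,x_{d(x)}$ on which each node is the functor of the next. We call $d(x)$ the* degree *and $x_{d(x)}$ the* top *of $x$. For $0\le j<d(x)$, the pair $(x,j)$ is a* slot*. Its direction is that of the application at $x_{j+1}$. The argument of this application is the top of a unique leaf, denoted by $x\cdot j$.*

If a parse gives $x$ the type $T$, then $x_j$ has type $T^{(j)}$. For $j<d(x)$, the slot $(x,j)$ has the direction of $T^{(j)}$, and the top of $x\cdot j$ has type $\arg(T^{(j)})$.

**Def. 2** *Let $v_G(a)=|G(a)|$. Put $\|G\|_p=(\sum_a v_G(a)^p)^{1/p}$ for $1\le p<\infty$, and $\|G\|_\infty=\max_a v_G(a)$. Let $\mathrm{opt}_p(D)$ be the least value of $\|G\|_p$ over all grammars consistent with $D$.*

Thus $\|G\|_1$ is the sum-value of [1], and $\|G\|_\infty$ is the max-value. Throughout, we write
$$\gamma(p)=\max(3,p+1).$$

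We write $\mathtt b(s_1,\dots,s_d)$ for the structure in which $\mathtt b$ takes $s_1,\dots,s_d$, in this order, by forward application. If all $s_i$ equal the dummy symbol $\mathtt o$, we write $\mathtt b[d]$. Finally, put $\langle0\rangle=t$ and $\langle m+1\rangle=\langle m\rangle/t$.

**Ex. 3** *Let $S$ be a finite set of natural numbers. Assign $\mathtt o\mapsto t$, and $\mathtt z\mapsto\langle L+s\rangle$ for all $s\in S$. For $0\le x\le L$, the structure $\mathtt z[d]$ has type $\langle L-x\rangle$ exactly if $d\in x+S$.*

*Suppose that we see $\mathtt z[d]$ in some slot and guess a type $\langle L-x'\rangle$ for it. The true type is $\langle L-x\rangle$ for some $x\in x'+S-S$. To admit everything that the true type admits, we have to allow all degrees in $x'+S-S+S$. This threefold sum is the source of the exponent $3$.*

## 3. Complexity Notions

As in [1], types are represented as directed acyclic graphs. Consistency of a given grammar with a given sample can then be tested bottom-up in polynomial time. Unless stated otherwise, the alphabet is part of the input.

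**Def. 4** *For fixed $p$ and $k\le K$, the problem* $p$-OVERSHOOT$(k,K)$ *is the following: given $D$ with $\mathrm{opt}_p(D)\le k$, find a grammar $H$ consistent with $D$ such that $\|H\|_p\le K$.*

Solutions can be verified. Hence a polynomial-time algorithm for this problem would also distinguish samples with $\mathrm{opt}_p(D)\le k$ from those with $\mathrm{opt}_p(D)>K$. Our lower bounds are proved for this decision version. Besides the NP-hardness of 3-SAT, they use one result of Krokhin, Opršal, Wrochna and Živný.

**Thm. 5** ([10]) *For every $h\ge4$, it is NP-hard to distinguish $h$-colourable graphs from graphs that need at least $\binom{h}{\lfloor h/2\rfloor}$ colours.*

## 4. An Algorithm with Cubic Overshoot

### 4.1. Explanation of the construction

Fix a sample $D$ with $n\ge2$ leaves, and a bound $\kappa$ on the number of entries of the unknown grammar. A parse uses at most $n$ entries, so we may assume that $\kappa\le n$.

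**Frames.** The successive results of two types, once equal, remain equal. The way in which $\kappa$ entries merge is therefore described by $O(\kappa^2)$ numbers, which can be guessed. The arguments of the entries are far too numerous to be guessed.

**Partial parses.** We compute a locally consistent family of partial assignments of entries to leaves. Each suitable member proposes candidates for all arguments. These may be wrong, and errors could accumulate along a branch of the sample.

**Maximal disagreement.** We prevent this by using a member that disagrees with the true parse as much as possible. No extension of it can introduce a new kind of error. A bounded number of additional entries then absorbs all errors at once.

### 4.2. The construction

**Def. 6** *A* frame *consists of an index set $C=\{1,\dots,\kappa'\}$ with $\kappa'\le\kappa$, a symbol $a_c$ of $D$ and a number $0\le n_c<n$ for each $c\in C$, and an equivalence relation $\equiv$ on the pairs $(c,j)$ with $0\le j\le n_c$. For all $b,c\in C$, the set $\{(j,j'):(b,j)\equiv(c,j')\}$ must be empty or of the form*
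$$\{(i+l,\,i'+l):0\le l\le\min(n_b-i,\,n_c-i')\}.$$
*In the second case we say that $b$* meets *$c$ at $(i,i')$.*

There are $n^{O(\kappa^2)}$ frames. Fix one, and write $[c,j]$ for the class of $(c,j)$. A class $Y$ is *inner* if $Y=[c,j]$ for some $c$ and some $j<n_c$. In that case $Y^+=[c,j+1]$ does not depend on the choice of such a representative.

**Def. 7** *A* labelling *is a partial map $\pi$ from the leaves of $D$ to $C$ such that each $x\in\operatorname{dom}\pi$ carries the symbol $a_{\pi(x)}$ and satisfies $d(x)\le n_{\pi(x)}$. Its* size *is $|\operatorname{dom}\pi|$. For $x\in\operatorname{dom}\pi$, put $\operatorname{top}_\pi(x)=[\pi(x),d(x)]$, and say that the slot $(x,j)$* lies over *$[\pi(x),j]$.*

*The labelling is* coherent *if any two slots $(x,i)$ and $(y,j)$ over the same class have the same direction, and satisfy*
$$\operatorname{top}_\pi(x\cdot i)=\operatorname{top}_\pi(y\cdot j)$$
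*whenever both sides are defined. It is* full *if for every $c\in C$ there is a leaf $x$ with $\pi(x)=c$ and $d(x)=n_c$.*

If $\pi$ is full and coherent, then every inner class has a slot over it. We call the common direction of these slots the *$\pi$-direction* of the class.

**Def. 8** *Let $\mathcal F$ be a family of coherent labellings of size at most $\kappa^2+2$, and let $\pi\in\mathcal F$ be full.*

*An* option *for an inner class $Y$ is a class $\operatorname{top}_{\pi'}(x\cdot j)$, where $(x,j)$ lies over $Y$ in $\pi$, and $\pi'\in\mathcal F$ extends $\pi$ to $\operatorname{dom}\pi\cup\{x\cdot j\}$. A* selection *for $\pi$ chooses an option $f(Y)$ for each inner class $Y$ in such a way that the arcs $Y\to Y^+$ and $Y\to f(Y)$ form an acyclic graph.*

*The family $\mathcal F$ is* stable *if every $\pi\in\mathcal F$ satisfies the following conditions.*

1. *All restrictions of $\pi$ belong to $\mathcal F$.*
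2. *If $\pi$ has size less than $\kappa^2+2$, then for every leaf $x$ it has an extension to $\operatorname{dom}\pi\cup\{x\}$ in $\mathcal F$.*
3. *If $\pi$ is full and has size at most $\kappa^2$, then it has a selection.*

The first two conditions are the usual ones for the existential pebble game [8]. The third takes care of the occurs check.

**Lem. 9** *Each frame has a largest stable family. This family can be computed in time $n^{O(\kappa^2)}$, together with a selection for each full member of size at most $\kappa^2$.*

**Proof.** To test for a selection, first mark all classes that are not inner. Then repeatedly mark an inner class $Y$ for which $Y^+$ and some option are already marked, and let $f(Y)$ be this option. If all classes become marked, then $f$ is a selection. Conversely, if a selection exists, induction along its acyclic graph shows that all classes become marked.

Now start with all coherent labellings of size at most $\kappa^2+2$, of which there are $n^{O(\kappa^2)}$. Delete members that violate one of the three conditions until none does. The result is stable. A condition that holds for $\pi$ continues to hold when the family is enlarged, so no member of any stable family is ever deleted. □

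**Def. 10** *Let $f$ be a selection for $\pi$. Define a type $\theta(Y)$ for each class $Y$ by recursion along the acyclic graph of $f$. If $Y$ is not inner, then $\theta(Y)=t$. Otherwise $\theta(Y)$ has result $\theta(Y^+)$, argument $\theta(f(Y))$, and the $\pi$-direction of $Y$.*

*Consider all triples $(e,b,c)\in C^3$ such that $a_b=a_c$ and $e$ meets $b$ at some $(i,i')$ with $i'\le n_c$. For each of them, the grammar $H(\pi,f)$ assigns to $a_e$ the type $T_{e,b,c}$ that has the same first $i$ arguments as $\theta([e,0])$ and satisfies*
$$T_{e,b,c}^{(i)}=\theta([c,i']).$$

This is well defined, because $\theta([e,0])^{(l)}=\theta([e,l])$ for all $l\le n_e$.

**Thm. 11** *Given $D$ and $\kappa$, a list of grammars consistent with $D$ can be computed in time $n^{O(\kappa^2)}$ with the following property. For every consistent grammar $G$ with $\|G\|_1\le\kappa$, the list contains a grammar $H$ such that*
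$$v_H(a)\le v_G(a)\cdot\|G\|_2^2\qquad\text{for all symbols }a.$$

**Proof.** For each frame, the algorithm computes the largest stable family. For each full member $\pi$ of size at most $\kappa^2$, it takes one selection $f$ and lists $H(\pi,f)$ if this grammar is consistent with $D$. The time bound follows from Lemma 9.

Let $G$ be as in the statement. Fix a parse of $D$, and discard the entries that it does not use. Write the remaining entries as $(a_c,T_c)$ for $c\in C$, and let $\tau(x)\in C$ be the entry used at the leaf $x$. Let $n_c$ be the largest degree of a leaf with $\tau(x)=c$, and put
$$(b,j)\equiv(c,j')\iff T_b^{(j)}=T_c^{(j')}.$$
Such an equality forces $j-j'=\operatorname{ar}(T_b)-\operatorname{ar}(T_c)$, and it persists when results are taken. Hence we have defined a frame. We identify its classes with the corresponding types, and let $\mathcal F$ be its largest stable family.

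The restrictions of $\tau$ of size at most $\kappa^2+2$ form a stable family. Coherence and the first two conditions are immediate. For the third, choose $f(Y)=\arg(Y)$, so that all arcs lead to proper subtypes. These restrictions therefore belong to $\mathcal F$.

*Choice of a labelling.* For $\pi\in\mathcal F$ and $b,c\in C$, put
$$\delta_\pi(b,c)=\max\{d(x):x\in\operatorname{dom}\pi,\ \tau(x)=b,\ \pi(x)=c\},$$
with $\max\emptyset=-1$. Note that $\delta_\pi(b,c)\le\min(n_b,n_c)$.

Some member of $\mathcal F$ satisfies $\delta_\pi(c,c)=n_c$ for all $c$, namely a suitable restriction of $\tau$. Among all such members, choose $\pi$ so that $\sum_{b,c}\delta_\pi(b,c)$ is largest, and write $\delta=\delta_\pi$. By keeping just one leaf that attains each non-negative maximum, we may assume that $\pi$ has size at most $\kappa^2$. It is full. Extending a labelling cannot decrease any of the maxima, so
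$$\delta_{\pi'}=\delta\quad\text{for every extension }\pi'\in\mathcal F\text{ of }\pi.\tag{1}$$

Let $f$ be the selection that the algorithm takes for $\pi$, and let $H=H(\pi,f)$. There are at most $\|G\|_2^2$ pairs $(b,c)$ with $a_b=a_c$, so $H$ satisfies the stated inequality. It remains to show that $H$ is consistent with $D$.

Write $X\lhd Y$ if $X=[b,j]$ and $Y=[c,j]$ for some $b,c$ and some $0\le j\le\delta(b,c)$. This relation is reflexive, because $\delta(c,c)=n_c$.

*Claim 1. If $0\le j<\delta(b,c)$, then the $\pi$-direction of $[c,j]$ is the direction of the type $[b,j]$, and*
$$\arg([b,j])\lhd f([c,j]).$$

Let $Y=[c,j]$, which is inner, and let $y\in\operatorname{dom}\pi$ attain $\delta(b,c)$. The slot $(y,j)$ lies over $[b,j]$ in $\tau$ and over $Y$ in $\pi$. This proves the assertion about directions.

By definition, $f(Y)=\operatorname{top}_{\pi'}(x\cdot i)$ for some slot $(x,i)$ over $Y$ and some extension $\pi'\in\mathcal F$ of $\pi$ of size at most $\kappa^2+1$. Extend $\pi'$ to a labelling $\pi''\in\mathcal F$ that is defined on $z=y\cdot j$. Coherence of $\pi''$ gives
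$$[\pi''(z),d(z)]=f(Y).$$
The true parse gives $[\tau(z),d(z)]=\arg([b,j])$. By (1), we have $d(z)\le\delta(\tau(z),\pi''(z))$. This proves Claim 1.

*Claim 2. If $\operatorname{top}_\tau(x)\lhd Y$, then the structure rooted at the top of $x$ has type $\theta(Y)$ in $H$.*

We use induction on the size of this structure. Put $e=\tau(x)$ and $d=d(x)$. By assumption, there are $b,c$ and $0\le j\le\delta(b,c)$ with $[e,d]=[b,j]$ and $Y=[c,j]$. Since $\delta(b,c)\ge0$, we have $a_b=a_c$. Moreover, $e$ meets $b$ at some $(i,i')$ with
$$d-i=j-i'\ge0.$$
In particular $i'\le j\le n_c$, so we can give $x$ the type $T=T_{e,b,c}$. It satisfies $T^{(d)}=\theta([c,j])=\theta(Y)$.

Consider a slot $(x,l)$. It has the direction of the type $[e,l]$, and $\operatorname{top}_\tau(x\cdot l)=\arg([e,l])$.

- If $l<i$, put $Z=[e,l]$. Here $l<\delta(e,e)$.
- If $l\ge i$, put $l'=l-i+i'$ and $Z=[c,l']$. Here $[e,l]=[b,l']$ and $l'<j\le\delta(b,c)$.

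In both cases $T^{(l)}=\theta(Z)$. Claim 1 shows that this type has the direction of the slot, and that $\operatorname{top}_\tau(x\cdot l)\lhd f(Z)$. By induction, the argument in the slot has type $\theta(f(Z))=\arg(T^{(l)})$. All $d$ applications therefore succeed, which proves Claim 2.

Finally, suppose that the top of $x$ is a root of $D$. Then $\operatorname{top}_\tau(x)$ is the class of $t$. This class is not inner, so $\theta$ maps it to $t$. By reflexivity and Claim 2, the root has type $t$ in $H$. □

**Cor. 12** *For fixed $1\le p<\infty$ and $k\ge1$, the problem* $p$-OVERSHOOT$(k,k^{\gamma(p)})$ *is solvable in polynomial time. Over a fixed alphabet $\Sigma$, so is* $p$-OVERSHOOT$(k,|\Sigma|k^3)$*, for every $1\le p\le\infty$.*

**Proof.** Let $\|G\|_p\le k$ with $p$ finite. The values $v_G(a)$ are natural numbers, so $\|G\|_1\le k^p$. Theorem 11 with $\kappa=\lfloor k^p\rfloor$ lists a grammar $H$ with $\|H\|_p\le k\|G\|_2^2$. If $p\le2$, then $\|G\|_2^2\le\|G\|_p^2\le k^2$. If $p\ge2$, then $\|G\|_2^2\le\sum_a v_G(a)^p\le k^p$.

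For a fixed alphabet, use $\|G\|_1\le|\Sigma|k$ and $\|G\|_2^2\le|\Sigma|k^2$ instead. □

## 5. Matching Lower Bounds

We first record two limitations of a symbol with few types. Call $j\ge1$ *critical* for $\mathtt b$ in $G$ if there are $T,T'\in G(\mathtt b)$ and $j'\ge1$ with
$$T^{(j)}=T'^{(j')}\quad\text{and}\quad T^{(j-1)}\ne T'^{(j'-1)}.$$

**Lem. 13** *Let $1\le v_G(\mathtt b)\le K$.*

1. *Some set of at most $K^2$ integers contains $0$ and all differences $i-j$ for which $\mathtt b[i]$ and $\mathtt b[j]$ have a common type.*
2. *Fewer than $K^2$ numbers are critical for $\mathtt b$.*
3. *Suppose that a parse gives the same type to the tops of two leaves $x,y$ with symbol $\mathtt b$. Let $\omega\le\min(d(x),d(y))$, and suppose that the interval $(d(x)-\omega,d(x)]$ contains no critical number. Then for $1\le l\le\omega$, the $l$-th last arguments of $x$ and of $y$ receive the same type.*

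**Proof.** If $T^{(i)}=T'^{(j)}$, then $i-j=\operatorname{ar}(T)-\operatorname{ar}(T')$. This proves the first part. It also shows that an ordered pair $(T,T')$ determines $j-j'$ in the definition of a critical number. Since equality persists when results are taken, the pair contributes at most one critical number, and none if $T=T'$. This proves the second part.

For the third part, descend both spines together. As no critical number is met, the types remain equal for $\omega$ steps. Equal types have equal arguments. □

### 5.1. Explanation of the construction

**Colours.** As in [5], each vertex of a graph becomes an example, and each edge has its own positions in these examples. Here the colour of a vertex is the type of the symbol heading its example. A monochromatic edge forces certain pairs of structures to share a type.

**Bridges.** The vertices outside an edge must be indifferent to it. They carry structures that have both of the relevant types. Within norm $O(h)$ we can afford $N=h^2$ families of such bridges on one symbol, or about $N=h^p$ families on separate symbols. These alternatives account for the two terms in $\gamma(p)$.

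**Shifts.** A monochromatic edge aligns each of $h$ variants of a spine with a second, long spine in $N$ different ways. Unless $hN$ types are spent on the variants, the long spine is aligned with a shifted copy of itself. Its arguments are chosen so that any such shift produces $(hN)^2$ differences of degrees. By Lemma 13, this again costs $hN$ types.

### 5.2. The construction

Fix $h\ge4$. We choose a number $N$ and, for each $0\le\sigma<N$, an index $\lambda_\sigma$ and a decomposition $\sigma=\alpha_\sigma+\beta_\sigma$. There are two versions:

- **(A)** $N=h^2$, $\lambda_\sigma=0$, $\beta_\sigma=\sigma\bmod h$ and $\alpha_\sigma=\sigma-\beta_\sigma$.
- **(B)** For $2<p<\infty$: $N=\lceil h^p\rceil$, $\lambda_\sigma=\alpha_\sigma=\sigma$ and $\beta_\sigma=0$.

Put $M=hN$ and
$$\Xi=\{\mu x:\mu\in\{1,M\},\ 0\le x<M\}.$$
The numbers $Mx-x'$ with $0\le x,x'<M$ are pairwise distinct, so $|\Xi-\Xi|\ge M^2$. For each $e\in\Xi$, fix a representation
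$$e=\mu(h\sigma+i),\qquad\mu\in\{1,M\},\quad0\le\sigma<N,\quad0\le i<h.\tag{2}$$

Let $\xi_0,\xi_1,\dots$ be the periodic sequence obtained by repeating the concatenation of all words in $\Xi^N$. Choose $\omega\ge N$ so that any $\omega$ consecutive terms contain every word in $\Xi^N$ as a factor. Let
$$\Delta=\{2\omega\rho:1\le\rho\le M^2\}.$$
All of these objects are independent of the input graph.

**Def. 14** *For $e\in\Xi$, represented as in (2), let $B_e=\mathtt u_{\lambda_\sigma}[\mu h\beta_\sigma]$. For $d\in\Delta$, $0\le\sigma<N$ and $0\le i<h$, let*
$$\Gamma_{d+\sigma}=\mathtt g(\mathtt z[\xi_0],\dots,\mathtt z[\xi_{d+\sigma-1}]),$$
$$W_{\sigma,d}=\mathtt w_{\lambda_\sigma}(B_{\xi_{\alpha_\sigma}},B_{\xi_{\alpha_\sigma+1}},\dots,B_{\xi_{d+\sigma-1}}),$$
*and let $R_{i,d}$ be obtained from $\mathtt r[h+d]$ by making slot number $i$ backward.*

*Given a graph, orient its edges arbitrarily. For each vertex $x$, let $S_x=\mathtt a(\cdots)$ have one slot for every tuple $(yy',i,\sigma,d)$, in a fixed order, where $yy'$ is an edge. This slot holds*
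$$\begin{cases}R_{i,d}&\text{if }x=y,\\ \Gamma_{d+\sigma}&\text{if }x=y',\\ W_{\sigma,d}&\text{otherwise.}\end{cases}$$
*The sample $D$ consists of all structures $S_x$.*

For fixed $h$ and $N$, this sample is computable in polynomial time.

**Lem. 15** *If the graph is $h$-colourable, then $\mathrm{opt}_1(D)\le13h$ in version (A), and $\mathrm{opt}_p(D)\le13h$ in version (B).*

**Proof.** Let $L=2\omega M^2+\omega$. For $e$ as in (2), put $Z_e=\langle L-\mu h\sigma\rangle$. Put $Q_L=t$ and $Q_j=Q_{j+1}/Z_{\xi_j}$ for $0\le j<L$. Make the following assignments for all $\mu$, $i$ and $\sigma$:
$$\begin{array}{lcl}
\mathtt o&\mapsto&t\\
\mathtt z&\mapsto&\langle L+\mu i\rangle\\
\mathtt u_{\lambda_\sigma}&\mapsto&\langle\mu h\beta_\sigma\rangle,\ \langle L-\mu h\alpha_\sigma\rangle\\
\mathtt g&\mapsto&Q_0\\
\mathtt w_{\lambda_\sigma}&\mapsto&\langle L+\beta_\sigma\rangle,\ Q_{\alpha_\sigma}.
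\end{array}$$
In addition, give $\mathtt r$ the $h$ types obtained from $\langle L+h\rangle$ by making one of its first $h$ arguments backward.

Then $\mathtt z[e]$ has type $Z_e$, and $B_e$ has both types $t$ and $Z_e$. It follows that $\Gamma_{d+\sigma}$ has type $Q_{d+\sigma}$, while $R_{i,d}$ has type $\langle L-d\rangle$. The structure $W_{\sigma,d}$ has $d+\beta_\sigma$ arguments, and it has both of these types.

Fix a proper $h$-colouring, and give $\mathtt a$ one type for each colour $\chi$. Its argument for the slot $(yy',i,\sigma,d)$ is $Q_{d+\sigma}$ if $y'$ has colour $\chi$, and $\langle L-d\rangle$ otherwise. Its final result is $t$. Since $y$ and $y'$ have different colours, this type derives $t$ for every $S_x$ with $x$ of colour $\chi$.

The symbols $\mathtt o,\mathtt z,\mathtt g,\mathtt r,\mathtt a$ have at most $4h+2$ entries together. In version (A), the two remaining symbols have at most $6h$. In version (B), there are $2N\le4h^p$ remaining symbols with at most four types each. The $p$-norm is then at most
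$$4h+2+4(4h^p)^{1/p}\le12h+2\le13h.\qquad□$$

**Lem. 16** *If the graph needs at least $M$ colours, then $\mathrm{opt}_\infty(D)\ge M$.*

**Proof.** Suppose that some consistent grammar has fewer than $M$ types per symbol, and fix a parse. Colour each vertex $x$ by the type of $\mathtt a$ in $S_x$. Some edge $yy'$ is monochromatic. For every $(i,\sigma,d)$, the occurrences of $R_{i,d}$ and $\Gamma_{d+\sigma}$ in the slot $(yy',i,\sigma,d)$ of $S_y$ and $S_{y'}$ therefore receive the same type.

The $M^2$ intervals $(d-\omega,d+\omega]$ with $d\in\Delta$ are disjoint. By Lemma 13(2), we can fix $d\in\Delta$ whose interval contains no number critical for $\mathtt g$.

There are $M$ pairs $(i,\sigma)$. Hence two distinct pairs $(i,\sigma)$ and $(i',\sigma')$ use the same type of $\mathtt r$ in their slots of $S_y$. The directions of its first $h$ arguments force $i=i'$, so we may assume that $\sigma<\sigma'$. The two occurrences of $R_{i,d}$ receive the same type. Consequently, so do the corresponding occurrences of $\Gamma_{d+\sigma}$ and $\Gamma_{d+\sigma'}$.

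Since $(d+\sigma-\omega,d+\sigma]\subseteq(d-\omega,d+\omega]$, Lemma 13(3) applies. It shows that $\mathtt z[\xi_j]$ and $\mathtt z[\xi_{j+\sigma'-\sigma}]$ have a common type whenever $d+\sigma-\omega\le j<d+\sigma$. As $0<\sigma'-\sigma<N$, every pair in $\Xi^2$ occurs as $(\xi_j,\xi_{j+\sigma'-\sigma})$ for such a $j$. Lemma 13(1) now gives $|\Xi-\Xi|\le(M-1)^2$, a contradiction. □

**Thm. 17** *Let $1\le p<\infty$. For every sufficiently large $k$, it is NP-hard to distinguish*
$$\mathrm{opt}_p(D)\le k\qquad\text{from}\qquad\mathrm{opt}_p(D)\ge\lfloor k/13\rfloor^{\gamma(p)}.$$
*Over a one-symbol alphabet, where all norms coincide, the same holds with exponent $3$.*

**Proof.** Put $h=\lfloor k/13\rfloor$. Use version (A) if $p\le2$, and version (B) otherwise. For large $h$,
$$h^{\gamma(p)}\le M\le\binom h{\lfloor h/2\rfloor}.$$
The first statement follows from Theorem 5 and Lemmas 15 and 16, since $\mathrm{opt}_\infty\le\mathrm{opt}_p\le\mathrm{opt}_1$.

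For the second, take version (A) and rename every symbol to $\mathtt a$. This does not increase $\mathrm{opt}_1$. Conversely, suppose that a set of types for $\mathtt a$ fits the renamed sample. Assigning this set to every symbol fits the original sample, so Lemma 16 still applies. □

## 6. The Maximum Norm

The exponent $\gamma(p)$ tends to infinity with $p$. We now show that in the limit no overshoot suffices, already for $k=2$. This is the smallest possible bound, since consistency for rigid grammars is solvable in polynomial time [2, 3].

By Lemma 13(3), a grammar behaves deterministically on most parts of a long spine. We exploit this through an auxiliary statement on deterministic automata, of the kind studied in [6, 7].

**Lem. 18** *For every $K\ge2$ there are a constant $\ell$ and a polynomial-time algorithm that maps a 3-CNF formula $\Phi$ to an alphabet $\Lambda$ and sets $P_0,P_1\subseteq\Lambda^{\le\ell}$ with the following properties.*

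1. *If $\Phi$ is satisfiable, then some deterministic automaton with states $\{0,1\}$ and initial state $0$ reaches state $b$ on every word of $P_b$.*
2. *If $\Phi$ is unsatisfiable, then every complete deterministic automaton with at most $K$ states reaches the same state on some word of $P_0$ and some word of $P_1$.*

**Proof.** Put $m=2^{K^K}$ and $\ell=2(3m)^2+1$. The letters of $\Lambda$ are the Boolean functions of a state bit $y$ and at most $3m$ variables of $\Phi$. Each truth assignment turns the letters into maps on $\{0,1\}$. The *outcome* of a word under this assignment is the state that it reaches from $0$.

Put a word of length at most $\ell$ into $P_b$ if there is a set of at most $m$ clauses all of whose satisfying assignments give it the outcome $b$. There are polynomially many words and clause sets, and each test involves boundedly many variables. The first property is immediate.

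Suppose that $\Phi$ is unsatisfiable, and consider an automaton with at most $K$ states. Colour each variable $x$ by the transformation that the letter $y\oplus x$ induces on its states. There are at most $K^K$ colours, so at most $m$ assignments are constant on each colour class. For each of these assignments choose a violated clause, and let $F$ be the set of chosen clauses. Every assignment satisfying $F$ then distinguishes two equally coloured variables that occur in $F$.

List all pairs $(x,x')$ of equally coloured variables of $F$. Form words $w$ and $w'$ by concatenating, over this list, the respective two-letter words
$$\bigl(y\wedge(x\leftrightarrow x')\bigr)\,(y\oplus x)\qquad\text{and}\qquad\bigl(y\wedge(x\leftrightarrow x')\bigr)\,(y\oplus x').$$
The given automaton reaches the same state on $w$ and $w'$.

Now take an assignment satisfying $F$, and consider the last pair that it distinguishes. After this pair, the two runs on $\{0,1\}$ are in different states. Every later pair applies the same bijection to both runs. Thus the outcomes of $w$ and $w'$ differ.

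The outcome of $w$ is a Boolean function $o_w$ of the at most $3m$ variables of $F$. Hence $g=y\oplus o_w$ is a letter. We have $wg\in P_0$ and $w'g\in P_1$, and the automaton reaches the same state on both words. □

**Thm. 19** *For every $K\ge2$, it is NP-hard to distinguish $\mathrm{opt}_\infty(D)\le2$ from $\mathrm{opt}_\infty(D)>K$.*

**Proof.** Apply Lemma 18 to $\Phi$. If $P_0$ and $P_1$ intersect, then $\Phi$ is unsatisfiable. In that case we output a fixed sample in which one symbol heads $K+1$ equally long spines with different sequences of directions. From now on, assume that the two sets are disjoint.

A *block* consists of one slot for each $g\in\Lambda$ and one slot for each $j\in\{1,\dots,K^2\}$. For $1\le\rho\le K^2$ and $w\in\Lambda^{\le\ell}$, define $S_{\rho,w}$ by applying $\mathtt g$ forward to $\rho$ blocks of arguments. By default, block number $\rho'$ holds the symbol $\mathtt u_{\rho'}$ in each slot $g$, and the symbol $\mathtt y_j$ in slot $j$. The last block is modified as follows:

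- If $|w|<\ell$, then each slot $g$ holds $S_{\rho,wg}$.
- If $w\in P_b$, then each slot $j$ holds $\mathtt z[bj]$.

Let $D=\{\mathtt r_\rho(S_{\rho,\varepsilon}):1\le\rho\le K^2\}$. Since $\ell$ is constant, this sample has polynomial size.

Suppose that $\Phi$ is satisfiable, and let $\eta$ be the transition function of the two-state automaton. Put $Q_{0,K^2}=Q_{1,K^2}=t$. For decreasing $\rho$, let $Q_{b,\rho-1}$ take one block of arguments and return $Q_{b,\rho}$. Its argument for slot $g$ is $Q_{\eta(b,g),\rho}$, and its argument for slot $j$ is $\langle K^2-bj\rangle$. Assign
$$\begin{array}{lll}
\mathtt o\mapsto t,&\mathtt z\mapsto\langle K^2\rangle,&\mathtt y_j\mapsto\langle K^2\rangle,\ \langle K^2-j\rangle,\\
\mathtt r_\rho\mapsto t/Q_{0,\rho},\quad&\mathtt g\mapsto Q_{0,0},\ Q_{1,0},\quad&\mathtt u_\rho\mapsto Q_{0,\rho},\ Q_{1,\rho}.
\end{array}$$
Downward induction on $|w|$ shows that $S_{\rho,w}$ has type $Q_{b,\rho}$, where $b$ is the state reached on $w$. Thus $\mathrm{opt}_\infty(D)\le2$.

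Conversely, fix a parse by a grammar with at most $K$ types per symbol. Let $\omega$ be the length of a block. By Lemma 13(2), there is a $\rho$ such that $((\rho-1)\omega,\rho\omega]$ contains no number critical for $\mathtt g$. Let $q(w)$ be the type given to the occurrence of $S_{\rho,w}$ at address $w$. All these structures have the same head symbol and degree, so $q$ takes at most $K$ values.

By Lemma 13(3), the type $q(w)$ determines the types of all arguments in the last block. Therefore the transitions $(q(w),g)\mapsto q(wg)$, for $|w|<\ell$, are well defined. Complete them arbitrarily to an automaton with initial state $q(\varepsilon)$.

If $\Phi$ were unsatisfiable, Lemma 18 would give $w\in P_0$ and $w'\in P_1$ with $q(w)=q(w')$. Then $\mathtt z[0]$ and $\mathtt z[j]$ would have a common type for every $1\le j\le K^2$. This contradicts Lemma 13(1). □

## 7. Consequences for the Complexity of Learning

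A learner is *responsive* and *consistent* on a class if, on any data drawn from a language of the class, it returns a grammar that generates the data. It has *polynomial update time* if this takes time polynomial in the total size of the data. The hardness statements for learners in [1] also assume *prudence*, meaning that all hypotheses belong to the target class. Our results determine how much prudence has to be given up.

**Prop. 20** *Fix an alphabet.*

1. *For every $k$, the $k$-sum-valued grammars are identifiable in the limit from structures by a responsive and consistent learner with polynomial update time whose hypotheses all have at most $k^3$ entries. Its final hypothesis has at most $k$ entries.*
2. *Unless* P = NP*, for sufficiently large $k$ no responsive and consistent learner for this class with polynomial update time keeps all its hypotheses below $\lfloor k/13\rfloor^3$ entries.*

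**Proof.** The class is an indexed family with finite elasticity, so some computable learner $\psi$ identifies it using hypotheses from the class [1, Section 3]. We apply the standard delaying argument; see [11].

On data of total size $n$, simulate $\psi$ on successive prefixes for $n$ steps altogether. Output the last completed hypothesis if there is one and it is consistent with all the data. Otherwise output the grammar provided by Corollary 12. Eventually the simulation passes the point at which $\psi$ converges. From then on, the output is the final hypothesis of $\psi$.

For the second part, run the learner under its time bound on an enumeration of a sample from Theorem 17. Checking the size and consistency of its output distinguishes the two cases of that theorem. □

In particular, Theorems 17 and 19 show that for every Hölder norm the exact consistency problem is NP-hard for some fixed $k$. Unless P = NP, it is therefore neither in FPT nor in W[2], which answers the corresponding questions of [1].

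## 8. Conclusions and Future Research

We have determined, up to constant factors, how far a consistent grammar must be allowed to exceed the promised value. Table 1 collects the results.

| Norm | Alphabet | Polynomial time | NP-hard |
|---|---|---|---|
| $1\le p\le2$ | unrestricted | $K=k^3$ | $K<\lfloor k/13\rfloor^3$ |
| $2<p<\infty$ | unrestricted | $K=k^{p+1}$ | $K<\lfloor k/13\rfloor^{p+1}$ |
| $p=\infty$ | unrestricted | $k=K=1$ [2, 3] | all $K\ge k\ge2$ |
| $1\le p\le\infty$ | fixed | $K=\lvert\Sigma\rvert k^3$ | $K<\lfloor k/13\rfloor^3$ |

Table 1: The complexity of $p$-OVERSHOOT$(k,K)$. Outside the third row, hardness holds for all sufficiently large $k$.

The degree of the polynomial in Theorem 11 grows with the bound. We do not know whether cubic overshoot, or any overshoot depending only on $k$, can be achieved for the sum-value in FPT time. Our lower bounds do not exclude this.

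It would also be useful to know the exact threshold for small $k$, where the colouring gap used in Theorem 17 is too narrow.

Finally, the proof of Theorem 11 rests on the fact that the disagreement between two parses is described by boundedly many numbers, each witnessed by a single leaf. Other lexicalized formalisms with this property may admit similar algorithms.
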